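\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Sharp Convergence Rates for a Multiobjective Proximal Gradient Method
Whose Line Search Tests One Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine worst-case convergence rates for the proximal gradient method of
Bello-Cruz, Melo, Prudente, and Serra for convex multiobjective optimization. Its
line search guarantees a sufficient decrease for one objective and only
monotonicity for the others. We show that linear convergence under strong
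convexity is then lost. The sharp rate of the iterates is $k^{-1}$ for composite
objectives and $k^{-3/2}$ for smooth objectives with Lipschitz Hessians. If the
multiplier at the limit point is unique, the sharp rate is $k^{-1/(1-\beta)}$ for
$\beta$-H\"older Hessians, and convergence becomes linear when $\beta=1$. The
worst-case iteration complexity has order $1/\varepsilon$ for convex problems and
$1/\sqrt\varepsilon$ for strongly convex ones, already for two quadratics in the
plane. Testing the objective with the largest subproblem multiplier improves
these orders to $1/\sqrt\varepsilon$ and $\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a point at which several functions
cannot be improved together. We consider
\begin{equation}\label{eq:prob}
\min_{x\in\RR^n}F(x):=(F_1(x),\ldots,F_m(x)),\qquad F_j:=G_j+H_j,
\end{equation}
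where $G_j$ is convex and smooth, and $H_j$ is convex but may be nonsmooth. The
terms $H_j$ can represent constraints, regularizers, or the worst-case costs of
robust optimization.

The steepest descent method of Fliege and Svaiter \cite{FS} was extended to
\eqref{eq:prob} by Tanabe, Fukuda, and Yamashita \cite{TFY19}. Methods of this
family converge linearly on strongly convex problems, both with a short fixed step
\cite{FVV,TFY23} and with an Armijo line search \cite{CTY}. For convex problems,
Miyazaki, Ito, and Yagishita \cite{MIY} recently proved that an adaptive variant
brings the optimal value of the subproblem within $\varepsilon$ of zero in
${\cal O}(1/\sqrt\varepsilon)$ iterations. An inexact variant is analyzed in
\cite{FTY}. In these methods, the step size is controlled through every objective.

The multiobjective proximal gradient (MPG) algorithm of Bello-Cruz, Melo,
Prudente, and Serra \cite{BMPS}, which builds on the scalar line search of
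\cite{BN}, works differently. It backtracks on a single function $G_{j_k^*}$, and
accepts the resulting step as long as no objective increases. It is proved in
\cite{BMPS} that the iterates converge to a weakly Pareto optimal point and that
the complexity is ${\cal O}(1/\varepsilon)$. The closest related rules that we know
are the hybrid nonmonotone line search of \cite{MFY}, which demands the Armijo
condition of only some objectives (see also \cite{PG}), and the incremental method
of \cite{OT}, which performs one scalar line search per iteration. We are not
aware of sharp rates for a line search of this kind.

In this paper we ask what is lost by testing only one objective. Let $\bar x$ be
the limit of the MPG iterates. For strongly convex objectives, the answer is as
follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Problem class & $\|x^k-\bar x\|$ & Upper bound & Attained in\\
\hline
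composite & $k^{-1}$ & Thm.~\ref{th:comp} & Thm.~\ref{ex:comp}\\
Lipschitz Hessians & $k^{-3/2}$ & Thm.~\ref{th:32} & Thm.~\ref{ex:32}\\
$\beta$-H\"older Hessians, unique multiplier & $k^{-1/(1-\beta)}$
 & Thm.~\ref{th:holder} & Thm.~\ref{ex:holder}\\
Lipschitz Hessians, unique multiplier & linear & Thm.~\ref{th:holder} & \\
\hline
\end{tabular}
\end{center}
Thus the rate of this first-order method depends on the regularity of second
derivatives that it never uses. In the slow runs, the iterates oscillate with
amplitude $r$ across a valley of an untested objective, while the tested objective
decreases by a multiple of $r^2$ per iteration. The rate is determined by how far
the tested objective can stay above its limit. In the first three rows, this gap
has order $r$, $r^{4/3}$, and $r^{1+\beta}$, respectively.

We also show that the bound ${\cal O}(1/\varepsilon)$ of \cite{BMPS} is tight, and
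that the exact order under strong convexity is $1/\sqrt\varepsilon$. The loss is
caused by the choice of $j_k^*$: testing the objective with the largest subproblem
multiplier restores the usual orders. None of our examples has a tie in the
definition of $j_k^*$. The examples for the second and third rows use the freedom
that the algorithm allows in choosing a reduced step size. In the others, every
unit step is accepted.

The remaining sections are arranged as follows. Section~\ref{sec:pre} collects
notation and auxiliary facts. Section~\ref{sec:alg} recalls the algorithm and its
basic properties. The convergence rates are proved in Section~\ref{sec:rates}, and
the complexity bounds in Section~\ref{sec:complexity}. Section~\ref{sec:examples}
gives the matching examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

We use the Euclidean norm and set $\NN:=\{0,1,\ldots\}$. Inequalities $u\preceq v$
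and $u\prec v$ between vectors are understood componentwise. A point $\bar x$ is
\emph{weakly Pareto optimal} if no $x$ satisfies $F(x)\prec F(\bar x)$. The unit
simplex of $\RR^m$ is denoted by $\Delta_m$, and $F_\lambda:=\sum_j\lambda_jF_j$
for $\lambda\in\Delta_m$. For positive sequences, $s_k\sim s_k'$ means
$s_k/s_k'\to1$, and $s_k\asymp s_k'$ means that this ratio is bounded above and
away from zero. \emph{Linear} convergence means R-linear convergence.

The first two facts below are classical; see \cite{Hoffman} and \cite{BGIS},
respectively.

\begin{lemma}\label{lem:hoffman}
If ${\cal P}:=\{x\mid Ax\preceq b\}$ is nonempty, then there is $C>0$ such that
$\operatorname{dist}(x,{\cal P})\le C\|\max\{Ax-b,0\}\|$ for all $x$.
\end{lemma}

\begin{lemma}\label{lem:fejer}
Let $\Omega\ne\emptyset$ and let $\{\varepsilon_k\}$ be nonnegative and summable.
If $\|x^{k+1}-u\|^2\le\|x^k-u\|^2+\varepsilon_k$ for all $u\in\Omega$ and
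$k\in\NN$, then $\{x^k\}$ is bounded, and it converges whenever one of its limit
points lies in $\Omega$.
\end{lemma}

\begin{lemma}\label{lem:seq}
Let $a,c>0$ and let $\{s_k\}$ be a positive sequence.
\begin{itemize}
\item[\bf(i)] If $s_k-s_{k+1}\ge cs_k^{1+a}$ for all $k$, then
$s_k\le(ack)^{-1/a}$ for $k\ge1$.
\item[\bf(ii)] If $s_k\to0$ and $s_k-s_{k+1}=(c+o(1))s_k^{1+a}$, then
$s_k\sim(ack)^{-1/a}$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference $s_{k+1}^{-a}-s_k^{-a}$ is at least $ac$ in case (i), by convexity
of $s\mapsto s^{-a}$, and it tends to $ac$ in case (ii).
\end{proof}

\section{Algorithm}\label{sec:alg}

The following hypotheses are in force throughout.

\medskip\noindent{\bf General Assumption:} {\it Each $G_j:\RR^n\to\RR$ is convex
and has an $L$-Lipschitz gradient. Each $H_j:\RR^n\to\RR\cup\{+\infty\}$ is proper,
convex, and continuous on its domain. The set $\dom(F):=\bigcap_j\dom(H_j)$ is
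nonempty and closed.}
\medskip

For $x\in\dom(F)$ and $\alpha>0$, let $p_\alpha(x)$ and $\theta_\alpha(x)$ be the
solution and the optimal value of
\begin{equation}\label{eq:sub}
\min_{u\in\dom(F)}\ \max_{j=1,\ldots,m}\ell_j(x,u)+\frac1{2\alpha}\|u-x\|^2,
\qquad \ell_j(x,u):=\nabla G_j(x)^\top(u-x)+H_j(u)-H_j(x).
\end{equation}
Given an iterate $x^k$ and a direction $d^k$, we say that $t\in(0,1]$
\emph{passes test $j$} if
\[
G_j(x^k+td^k)\le G_j(x^k)+t\nabla G_j(x^k)^\top d^k+t\frac\gamma2\|d^k\|^2 .
\]
To \emph{reduce} $t$ means to replace it by any number in $[\tau_1t,\tau_2t]$. In
these terms, the method of \cite{BMPS} reads as follows.

\medskip\hrule\smallskip
\noindent{\bf MPG algorithm}
\smallskip\hrule
\begin{description}
\item[Step 0.] Choose $x^0\in\dom(F)$, $\alpha>0$, $\gamma\in(0,2/\alpha)$, and
$0<\tau_1<\tau_2<1$. Set $k\leftarrow0$.
\item[Step 1.] Solve \eqref{eq:sub} with $x=x^k$. Put $d^k:=p_\alpha(x^k)-x^k$ and
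$\theta_k:=|\theta_\alpha(x^k)|$.
\item[Step 2.] Stop if $\theta_k=0$.
\item[Step 3.] Pick $j_k^*\in\argmax_j\nabla G_j(x^k)^\top d^k$ and set
$t\leftarrow1$.
\begin{description}
\item[Step 3.1.] While $t$ fails test $j_k^*$, reduce $t$.
\item[Step 3.2.] If $F(x^k+td^k)\preceq F(x^k)$, go to Step 4.
\item[Step 3.3.] Reduce $t$, and repeat this until $t$ passes all $m$ tests.
\end{description}
\item[Step 4.] Put $t_k:=t$ and $x^{k+1}:=x^k+t_kd^k$. Set $k\leftarrow k+1$ and
return to Step 1.
\end{description}
\hrule\medskip

The algorithm stops only at weakly Pareto optimal points, so we assume that it
generates an infinite sequence. \emph{The results of this section and of
Section~\ref{sec:rates} hold for an arbitrary choice of the indices $j_k^*$.} The
next two lemmas are essentially in \cite{BMPS}. We include short proofs, since we
need them in this generality and in terms of multipliers.

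The epigraph form of \eqref{eq:sub} satisfies Slater's condition. By Lagrangian
duality, there is therefore a \emph{multiplier} $\lambda^k\in\Delta_m$ such that
the function
\begin{equation}\label{eq:lag}
u\mapsto\sum_j\lambda_j^k\ell_j(x^k,u)+\frac1{2\alpha}\|u-x^k\|^2
\end{equation}
attains its minimum over $\dom(F)$ at $x^k+d^k$, with value $-\theta_k$. Define
\[
t_{\min}:=\min\{1,\tau_1\gamma/L\},\qquad \sigma:=t_{\min}\min\{1,2-\alpha\gamma\}.
\]

\begin{lemma}\label{lem:basic}
For every $k\in\NN$, the following statements hold.
\begin{itemize}
\item[\bf(i)] $\|d^k\|^2\le2\alpha\theta_k$, and
$F_{\lambda^k}(x^k)-F_{\lambda^k}(u)\le\theta_k+\alpha^{-1}(d^k)^\top(u-x^k)$ for
all $u\in\dom(F)$.
\item[\bf(ii)] $F_j(x^k+t_{\min}d^k)\le F_j(x^k)-\sigma\theta_k$ for all $j$.
\item[\bf(iii)] $t_k\ge t_{\min}$, $F(x^{k+1})\preceq F(x^k)$, and
$F_{j_k^*}(x^{k+1})\le F_{j_k^*}(x^k)-\sigma\theta_k$.
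\end{itemize}
\end{lemma}
\begin{proof}
The function \eqref{eq:lag} is $(1/\alpha)$-strongly convex, so its value at $u$
is at least $-\theta_k+\|u-x^k-d^k\|^2/(2\alpha)$. Taking $u=x^k$ gives the first
part of (i). Expanding the square and using $\ell_j(x^k,u)\le F_j(u)-F_j(x^k)$
gives the second.

Suppose that $t$ passes test $j$. We have
$\ell_j(x^k,x^k+d^k)\le-\theta_k-\|d^k\|^2/(2\alpha)$. The convexity of $H_j$ and
(i) then yield
\begin{equation}\label{eq:dec}
F_j(x^k+td^k)-F_j(x^k)\le-t\Big(\theta_k+\frac{1-\alpha\gamma}{2\alpha}\|d^k\|^2\Big)
\le-t\min\{1,2-\alpha\gamma\}\theta_k .
\end{equation}
By the descent lemma, every $t\le\gamma/L$ passes all tests. This proves (ii). By
\eqref{eq:dec}, such a $t$ is also accepted in Step 3.2, so only step sizes larger
than $\gamma/L$ are ever reduced, and $t_k\ge t_{\min}$. The rest of (iii) follows
from \eqref{eq:dec} and Steps 3.1--3.3.
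\end{proof}

\noindent{\bf Assumption (A1):} {\it If $\{u^k\}\subset\dom(F)$ and
$F(u^{k+1})\preceq F(u^k)$ for all $k$, then some $u\in\dom(F)$ satisfies
$F(u)\preceq F(u^k)$ for all $k$.}

\begin{lemma}\label{lem:conv}
Under (A1), $\{x^k\}$ converges to a weakly Pareto optimal point $\bar x$, and
$F(\bar x)\preceq F(x^k)$ for all $k$. Moreover, the quantities
\[
r_k:=\|x^k-\bar x\|,\qquad \delta_k:=\sum_{j=1}^m\big(F_j(x^k)-F_j(\bar x)\big)
\]
satisfy $\delta_k-\delta_{k+1}\ge\sigma\theta_k$ and
$r_k^2\le r_0^2+4\alpha\delta_0/\sigma$.
\end{lemma}
\begin{proof}
The set $\Omega:=\{u\mid F(u)\preceq F(x^k)\ \forall k\}$ is nonempty by (A1), so
Lemma~\ref{lem:basic}(iii) gives $\sum_k\theta_k<\infty$. For $u\in\Omega$,
Lemma~\ref{lem:basic}(i) gives
\[
\|x^{k+1}-u\|^2=\|x^k-u\|^2-2t_k(d^k)^\top(u-x^k)+t_k^2\|d^k\|^2
\le\|x^k-u\|^2+4\alpha\theta_k .
\]
By continuity, all limit points of $\{x^k\}$ lie in $\Omega$. Hence
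Lemma~\ref{lem:fejer} shows that $x^k\to\bar x\in\Omega$, and both estimates
follow. If $F(u)\prec F(\bar x)$, then letting $k\to\infty$ in
Lemma~\ref{lem:basic}(i) gives a contradiction.
\end{proof}

\section{Convergence rate analysis}\label{sec:rates}

We now turn to strongly convex problems.

\medskip\noindent{\bf Assumption (A2):} {\it Each $F_j$ is $\mu$-strongly convex
on $\dom(F)$, with $\mu>0$, and $M$-Lipschitz on the level set
$\{x\mid F(x)\preceq F(x^0)\}$.}
\medskip

Strong convexity makes the level sets compact, so (A2) implies (A1). The Lipschitz
condition is automatic if each $H_j$ is the sum of a finite convex function and an
indicator function. We put $K:=2+4/(\alpha\mu)$.

\subsection{Composite objectives}

\begin{lemma}\label{lem:sc}
Suppose that (A2) holds. Then, for all $l>k$ and $u\in\dom(F)$,
\begin{gather}
F_{\lambda^k}(x^k)-F_{\lambda^k}(u)+\frac\mu8\|x^k-u\|^2\le K\theta_k,\label{eq:sc}\\
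r_k^2\le\frac{8K}\mu\theta_k,\qquad \theta_l\le\frac K\sigma\theta_k,\qquad
\theta_l\le\frac{K\delta_k}{\sigma^2(l-k)}.\label{eq:transfer}
\end{gather}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:basic}(i) at the point $(x^k+u)/2$. Strong convexity and
Young's inequality give
\[
F_{\lambda^k}(x^k)-F_{\lambda^k}(u)+\frac\mu4\|x^k-u\|^2
\le2\theta_k+\frac1\alpha\|d^k\|\|x^k-u\|
\le2\theta_k+\frac{2\|d^k\|^2}{\mu\alpha^2}+\frac\mu8\|x^k-u\|^2,
\]
which proves \eqref{eq:sc}. The first inequality in \eqref{eq:transfer} is obtained
with $u=\bar x$. The second is obtained with $u=x^l+t_{\min}d^l$, by
Lemma~\ref{lem:basic}(ii)--(iii). It implies
$(l-k)\theta_l\le(K/\sigma)\sum_{i=k}^{l-1}\theta_i\le K\delta_k/\sigma^2$, which is
the third.
\end{proof}

In particular, $\delta_k={\cal O}(k^{-q})$ implies $\theta_k={\cal O}(k^{-q-1})$ and
$r_k={\cal O}(k^{-(q+1)/2})$. If $\delta_k$ converges linearly, so do $\theta_k$
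and $r_k$.

\begin{theorem}\label{th:comp}
Suppose that (A2) holds. Then, for $k\ge1$,
\[
\delta_k\le\frac{8Km^2M^2}{\sigma\mu k},\qquad
\theta_{2k}\le\frac{8K^2m^2M^2}{\sigma^3\mu k^2},
\]
and $\|x^k-\bar x\|={\cal O}(1/k)$.
\end{theorem}
\begin{proof}
Since $\delta_k\le mMr_k$, we have
$\delta_k-\delta_{k+1}\ge\sigma\theta_k\ge\sigma\mu\delta_k^2/(8Km^2M^2)$. Now apply
Lemma~\ref{lem:seq}(i) and \eqref{eq:transfer}.
\end{proof}

\subsection{Smooth objectives}

\noindent{\bf Assumption (A3):} {\it Each $H_j$ is affine on $\RR^n$ (possibly
zero). Each $F_j$ is twice differentiable, and $\nabla^2F_j$ is H\"older continuous
on bounded sets with exponent $\beta\in(0,1]$.}
\medskip

Under (A3), minimizing \eqref{eq:lag} shows that
\begin{equation}\label{eq:minnorm}
d^k=-\alpha\nabla F_{\lambda^k}(x^k),\qquad \theta_k=\|d^k\|^2/(2\alpha),
\end{equation}
and duality shows that $\nabla F_{\lambda^k}(x^k)$ is the element of least norm in
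the convex hull of the gradients $\nabla F_j(x^k)$; see also \cite{FS}.

In this subsection we assume (A2) and (A3), and we translate so that $\bar x=0$ and
$F(\bar x)=0$. The letters $c$ and $C$ denote positive constants that may change
from line to line and may depend on the run, but not on the iteration. Put
$a_j:=\nabla F_j(0)$, $h_k:=\alpha t_k\in[\alpha t_{\min},\alpha]$, and
\[
\Lambda:=\Big\{\lambda\in\Delta_m\ \Big|\ \sum_j\lambda_ja_j=0\Big\},\quad
{\cal C}:=\operatorname{cone}\{a_1,\ldots,a_m\},\quad
{\cal C}^*:=\{x\mid a_j^\top x\ge0\ \forall j\}.
\]
We call $\Lambda$ the set of \emph{multipliers at $\bar x$}. It is nonempty, since
it contains the limit points of $\{\lambda^k\}$. The descent lemma gives
\begin{equation}\label{eq:lin}
0\le F_j(x^k)\le a_j^\top x^k+\frac L2r_k^2,\qquad\forall j=1,\ldots,m.
\end{equation}

\begin{lemma}\label{lem:model}
The following statements hold.
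\begin{itemize}
\item[\bf(i)] $\theta_k\le Cr_k^2$, and $r_l\le Cr_k$ whenever $l\ge k$.
\item[\bf(ii)] There are $\tilde x^k\in{\cal C}^*$ with $\|x^k-\tilde x^k\|\le Cr_k^2$.
\item[\bf(iii)] There are $\bar\lambda^k\in\Lambda$ and $q^k\in{\cal C}$, with
$\|q^k\|\le2Lr_k$, such that
\[
x^{k+1}=x^k-h_k(q^k+A_kx^k)+{\cal O}(r_k^{1+\beta}),\qquad
A_k:=\nabla^2F_{\bar\lambda^k}(0).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For any $\lambda\in\Lambda$, the least-norm property gives
$\|\nabla F_{\lambda^k}(x^k)\|\le\|\nabla F_\lambda(x^k)\|\le Lr_k$. Thus (i) follows
from \eqref{eq:minnorm} and \eqref{eq:transfer}. Statement (ii) follows from
\eqref{eq:lin} and Lemma~\ref{lem:hoffman}. For (iii), put
$q^k:=\nabla F_{\lambda^k}(0)\in{\cal C}$. Then $\|q^k\|\le2Lr_k$, so
Lemma~\ref{lem:hoffman} provides $\bar\lambda^k\in\Lambda$ with
$\|\lambda^k-\bar\lambda^k\|\le Cr_k$. By Taylor's theorem,
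$\nabla F_{\lambda^k}(x^k)=q^k+A_kx^k+{\cal O}(r_k^{1+\beta})$.
\end{proof}

The next proof shows that $r_k$ decreases, up to a cubic error, unless $x^{k+1}$ is
close to the reflection of $x^k$ through $\bar x$. In that case the gap $\delta_k$
is small.

\begin{theorem}\label{th:32}
Suppose that (A2) and (A3) hold with $\beta=1$. Then
$\|x^k-\bar x\|={\cal O}(k^{-3/2})$ and $\theta_k={\cal O}(k^{-3})$.
\end{theorem}
\begin{proof}
Put $s^k:=x^k+x^{k+1}$. By Lemma~\ref{lem:model}(i) and (iii),
\[
r_k^2-r_{k+1}^2=(x^k-x^{k+1})^\top s^k
=h_k\big((q^k)^\top s^k+(x^k)^\top A_ks^k\big)+{\cal O}(r_k^3).
\]
Since $q^k\in{\cal C}$ and $\tilde x^k+\tilde x^{k+1}\in{\cal C}^*$, we have
$(q^k)^\top s^k\ge-Cr_k^3$. Next,
$F_{\bar\lambda^k}(x)=\frac12x^\top A_kx+{\cal O}(\|x\|^3)$ and
$F_{\bar\lambda^k}(x^{k+1})\le F_{\bar\lambda^k}(x^k)$. Therefore
\[
2(x^k)^\top A_ks^k=(s^k)^\top A_ks^k+(x^k)^\top A_kx^k-(x^{k+1})^\top A_kx^{k+1}
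\ge\mu\|s^k\|^2-Cr_k^3 .
\]
On the other hand, \eqref{eq:lin} gives
$\delta_k\le\delta_k+\delta_{k+1}\le C(\|s^k\|+r_k^2)$. Combining these estimates,
we obtain
\[
c\,\delta_k^2\le r_k^2-r_{k+1}^2+Cr_k^3 .
\]
Sum this inequality over the indices $k,\ldots,2k-1$. By Lemma~\ref{lem:model}(i)
and Theorem~\ref{th:comp},
\[
k\delta_{2k}^2\le C(r_k^2+kr_k^3)\le Cr_k^2 .
\]
By \eqref{eq:transfer}, $r_{3k}^2\le C\delta_{2k}/k$. Hence $b_k:=k^3r_k^2$
satisfies $b_{3k}^2\le Cb_k$, so $b_k$ is bounded along the powers of $3$.
Lemma~\ref{lem:model}(i) extends this bound to all $k$ and gives the estimate for
$\theta_k$.
\end{proof}

When the multiplier at $\bar x$ is unique, $A_k$ is constant and we can average over
many iterations. The tool for this is the following summability lemma. Its spanning
hypothesis is the observability condition of linear systems theory \cite{Kalman}.

\begin{lemma}\label{lem:obs}
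Let $B$ be a symmetric positive definite operator on a Euclidean space $V$. Suppose
that $b_1,\ldots,b_m\in V$ generate a pointed cone and that the vectors $B^ib_j$
($i\in\NN$, $j=1,\ldots,m$) span $V$. Consider sequences in $V$ with
\begin{equation}\label{eq:obs}
\xi^{k+1}=\xi^k-h_k(B\xi^k+\pi^k)+e^k,\qquad
\pi^k\in\operatorname{cone}\{b_1,\ldots,b_m\},\qquad b_j^\top\xi^k\ge0\ \ \forall j,
\end{equation}
where $\inf_kh_k>0$, $\xi^k\to0$, and $\sum_k\|e^k\|<\infty$. Then there is $C>0$
such that
\[
\sum_{l\ge k}\|\xi^l\|\le C\rho_k,\qquad
\rho_k:=\|\xi^k\|+\sum_{l\ge k}\|e^l\|,\qquad\forall k\in\NN .
\]
\end{lemma}
\begin{proof}
For $N\ge k$, put $X:=\sum_{l=k}^Nh_l\xi^l$ and $Y:=\sum_{l=k}^Nh_l\pi^l$. Summing
\eqref{eq:obs} gives $\|BX+Y\|\le\rho_k+\|\xi^{N+1}\|$. Since $X^\top Y\ge0$, we
have $X^\top BX\le X^\top(BX+Y)$, and hence
\[
\|X\|+\|Y\|\le C(\rho_k+\|\xi^{N+1}\|).
\]
The cone is finitely generated and pointed, so some $v\in V$ satisfies
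$v^\top\pi\ge\|\pi\|$ on it. Thus $\sum_{l=k}^Nh_l\|\pi^l\|\le v^\top Y$ and
$\sum_{l=k}^Nh_l|b_j^\top\xi^l|=b_j^\top X$. Letting $N\to\infty$, we obtain
\begin{equation}\label{eq:obs2}
\sum_{l\ge k}\|\pi^l\|\le C\rho_k,\qquad\sum_{l\ge k}|b_j^\top\xi^l|\le C\rho_k .
\end{equation}
Let $V'$ be the subspace of those $b\in V$ for which there is a constant $C_b$ with
$\sum_{l\ge k}|b^\top\xi^l|\le C_b\rho_k$ for all $k$. It contains
$b_1,\ldots,b_m$. By \eqref{eq:obs},
\[
(Bb)^\top\xi^l=h_l^{-1}\big(b^\top\xi^l-b^\top\xi^{l+1}+b^\top e^l\big)-b^\top\pi^l,
\]
so \eqref{eq:obs2} shows that $V'$ is invariant under $B$. Hence $V'=V$, and the
claim follows by letting $b$ run through an orthonormal basis.
\end{proof}

\begin{theorem}\label{th:holder}
Suppose that (A2) and (A3) hold and that $\Lambda$ is a singleton.
\begin{itemize}
\item[\bf(i)] If $\beta<1$, then $\|x^k-\bar x\|={\cal O}(k^{-1/(1-\beta)})$ and
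$\theta_k={\cal O}(k^{-2/(1-\beta)})$.
\item[\bf(ii)] If $\beta=1$, then $\{x^k\}$ and $\{\theta_k\}$ converge linearly.
\end{itemize}
\end{theorem}
\begin{proof}
Here $A_k\equiv A$. We first bring the iteration to the form \eqref{eq:obs}. Let $P$
be the orthogonal projector onto $W:=({\cal C}\cap-{\cal C})^\perp$, and note that
${\cal C}^*\subset W$. The vectors $b_j:=Pa_j$ generate the cone
$P{\cal C}={\cal C}\cap W$, which is pointed. Put $B:=PAP$, let $V\subset W$ be the
span of all vectors $B^ib_j$, and let $Q$ be the orthogonal projector onto $V$. Then
$B$ is positive definite on $V$, $QB=BQ$, and $QP=Q$. Define
\[
\xi^k:=Q\tilde x^k,\qquad \pi^k:=Qq^k=Pq^k .
\]
Since $\tilde x^k\in W$, we have $QA\tilde x^k=B\xi^k$ and
$b_j^\top\xi^k=a_j^\top\tilde x^k\ge0$. Therefore Lemma~\ref{lem:model} gives
\eqref{eq:obs} with $\|e^k\|\le Cr_k^{1+\beta}$. These errors are summable by
Theorem~\ref{th:comp}.

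Put $\omega_k:=\|\xi^k\|+r_k^2$ and $S_k:=\sum_{l\ge k}\omega_l$. By \eqref{eq:lin}
and Lemma~\ref{lem:model}(ii), $\delta_k\le C\omega_k$. By Lemma~\ref{lem:obs},
\begin{equation}\label{eq:S}
S_k\le C\Big(\omega_k+\sum_{l\ge k}r_l^{1+\beta}\Big)<\infty .
\end{equation}
To estimate the last sum, recall that $r_l^2\le C(\delta_l-\delta_{l+1})$, and put
$\vartheta:=2\beta/(1+\beta)\in(0,1]$. Comparison with an integral gives
$\sum_{l\ge k}(\delta_l-\delta_{l+1})\delta_l^{\vartheta-1}\le\delta_k^\vartheta/\vartheta$.
Hence, by H\"older's inequality,
\[
\sum_{l\ge k}r_l^{1+\beta}
\le C\sum_{l\ge k}\big[(\delta_l-\delta_{l+1})\delta_l^{\vartheta-1}\big]^{\frac{1+\beta}2}
\delta_l^{\frac{1-\beta}2}
\le C\delta_k^\beta\Big(\sum_{l\ge k}\delta_l\Big)^{\frac{1-\beta}2}
\le C\omega_k^\beta S_k^{\frac{1-\beta}2}.
\]
Since $\omega_k\le S_k\le S_0$, we also have
$\omega_k\le C\omega_k^\beta S_k^{(1-\beta)/2}$. Thus \eqref{eq:S} yields
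$S_k^{(1+\beta)/2}\le C\omega_k^\beta$, that is,
\[
S_k-S_{k+1}\ge c\,S_k^{(1+\beta)/(2\beta)} .
\]
If $\beta=1$, then $S_k$ converges linearly, and so does $\delta_k\le CS_k$. If
$\beta<1$, then Lemma~\ref{lem:seq}(i) gives $S_k={\cal O}(k^{-2\beta/(1-\beta)})$.
As $k\delta_{2k}\le CS_k$, we get $\delta_k={\cal O}(k^{-(1+\beta)/(1-\beta)})$. In
both cases, \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{remark}\rm
The set $\Lambda$ is a singleton whenever $a_1,\ldots,a_m$ are affinely independent.
For $m=2$, Theorem~\ref{th:holder} holds without any hypothesis on $\Lambda$.
Indeed, two distinct multipliers force $a_1=a_2=0$. Then \eqref{eq:lin} gives
$\delta_k\le Lr_k^2\le C(\delta_k-\delta_{k+1})$, and convergence is linear.
\end{remark}

\section{Iteration-complexity bounds}\label{sec:complexity}

Let $N(\varepsilon)$ be the first index $k$ with
$|\theta_\alpha(x^k)|\le\varepsilon$. Lemma~\ref{lem:conv}, which recovers the bound
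of \cite{BMPS}, and Theorem~\ref{th:comp} give
\begin{equation}\label{eq:N}
N(\varepsilon)\le\frac{\delta_0}{\sigma\varepsilon}\quad\text{under (A1)},\qquad
N(\varepsilon)\le2\left\lceil\frac{\sqrt8\,KmM}{\sqrt{\sigma^3\mu\varepsilon}}\right\rceil
\quad\text{under (A2)}.
\end{equation}
Theorem~\ref{ex:complexity} will show that neither order can be improved for the
index rule of Step 3. Both improve if that rule is replaced by
\begin{equation}\label{eq:rule}
j_k^*\in\argmax_{j=1,\ldots,m}\lambda_j^k .
\end{equation}
The multiplier is a by-product of solving \eqref{eq:sub} by a dual or primal-dual
method. If all $H_j$ vanish, every index with $\lambda_j^k>0$ maximizes
$\nabla G_j(x^k)^\top d^k$, so \eqref{eq:rule} is then only a way of breaking ties
in Step 3.

\begin{theorem}\label{th:rule}
Suppose that $j_k^*$ is chosen by \eqref{eq:rule}.
\begin{itemize}
\item[\bf(i)] Under (A1), $N(\varepsilon)\le2m\lceil mD/(\sigma\sqrt\varepsilon)\rceil$,
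where $D:=\sqrt{\delta_0/\sigma}+\sqrt{2r_0^2/\alpha+8\delta_0/\sigma}$.
\item[\bf(ii)] Under (A2),
\[
\frac\mu{8K}\|x^k-\bar x\|^2\le\theta_k\le\frac{K\delta_0}{\sigma^2}
\Big(1-\frac\sigma{mK}\Big)^{\frac{k+1}m-1},\qquad\forall k\in\NN .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $E_j^k:=F_j(x^k)-F_j(\bar x)\ge0$. These gaps are nonincreasing in $k$. For
$j=j_k^*$ we have $\lambda_j^k\ge1/m$, and thus
\begin{equation}\label{eq:gap}
E_j^k\le m\big(F_{\lambda^k}(x^k)-F_{\lambda^k}(\bar x)\big),\qquad
E_j^{k+1}\le E_j^k-\sigma\theta_k .
\end{equation}

(i) By Lemmas~\ref{lem:basic}(i) and \ref{lem:conv},
$F_{\lambda^k}(x^k)-F_{\lambda^k}(\bar x)\le\theta_k+r_k\sqrt{2\theta_k/\alpha}\le D\sqrt{\theta_k}$.
Hence each selection of $j$ lowers its gap $E$ by at least $\sigma E^2/(mD)^2$, and
so raises $1/E$ by at least $\sigma/(mD)^2$. After $i$ selections, the gap is at
most $m^2D^2/(\sigma i)$. Before iteration $N(\varepsilon)$, each further selection
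lowers it by more than $\sigma\varepsilon$, so there are at most
$m^2D^2/(\sigma^2i\varepsilon)$ of them. Taking
$i=\lceil mD/(\sigma\sqrt\varepsilon)\rceil$, we see that each index is selected at
most $2i$ times before iteration $N(\varepsilon)$.

(ii) By \eqref{eq:sc} and \eqref{eq:gap}, each selection of $j$ multiplies its gap
by at most $\varrho:=1-\sigma/(mK)$. Some $j$ is selected at least $(k+1)/m$ times
in iterations $0,\ldots,k$. If $l$ is the last of these, then
$\sigma\theta_l\le E_j^l\le\varrho^{(k+1)/m-1}\delta_0$. Now apply
\eqref{eq:transfer}.
\end{proof}

\begin{remark}\rm
A second remedy is to use the function values of Step 3.2 for an Armijo-type
condition, namely $F_j(x^k+td^k)\le F_j(x^k)-t\min\{1,2-\alpha\gamma\}\theta_k$ for
all $j$. Then every objective decreases by at least $\sigma\theta_k$, so
$\sigma\sum_{l\ge k}\theta_l\le F_{\lambda^k}(x^k)-F_{\lambda^k}(\bar x)$. The
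right-hand side is at most $D\sqrt{\theta_k}$ under (A1) and at most $K\theta_k$
under (A2). This gives the orders $1/\sqrt\varepsilon$ and $\log(1/\varepsilon)$, in
agreement with \cite{MIY,TFY23}.
\end{remark}

\section{Worst-case examples}\label{sec:examples}

We return to the index rule of Step 3 and show that the bounds above are attained.
Examples exist for every admissible choice of $\alpha$, $\gamma$, $\tau_1$, and
$\tau_2$.

\subsection{A composite problem on the line}

The first example has the form of the robust test problems of \cite{BMPS}, with
uncertainty sets $[-1,1]$ and $\{0\}$. The slow rate occurs for open sets of
coefficients, parameters, and starting points.

\begin{theorem}\label{ex:comp}
Let $0<\nu\le\gamma$ and $\kappa\ge2/\alpha$, and consider
\[
G_1(x)=\frac\nu2x^2,\quad H_1(x)=|x|,\qquad G_2(x)=\frac\kappa2x^2,\quad H_2(x)=0 .
\]
If $0<|x^0|<1/\kappa$, then every unit step is accepted,
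$|x^k|\sim1/(2(\kappa-\nu)k)$, and $\theta_k\asymp k^{-2}$.
\end{theorem}
\begin{proof}
Put $b:=\kappa-\nu>0$. By symmetry, it suffices to consider an iterate
$x\in(0,1/\kappa)$. Let $p:=-x(1-bx)/(1+bx)<0$, so that $p-x=-2x/(1+bx)$. A direct
computation gives $\ell_1(x,p)=\ell_2(x,p)$. The subdifferential of
$\max_j\ell_j(x,\cdot)$ at $p$ is therefore $[\nu x-1,\kappa x]$. This interval
contains $(x-p)/\alpha\in(0,\kappa x]$, so $p=p_\alpha(x)$.

For $d:=p-x<0$ we have $\nu xd>\kappa xd$, so the tested index is $1$. The unit step
passes test $1$ because $\nu\le\gamma$, and it is accepted in Step 3.2 because
$|p|<|x|$. Consequently,
\[
x^{k+1}=-x^k\,\frac{1-b|x^k|}{1+b|x^k|},\qquad
\frac1{|x^{k+1}|}-\frac1{|x^k|}=\frac{2b}{1-b|x^k|}\to2b .
\]
The estimate for $\theta_k$ follows from $\theta_k\ge|d^k|^2/(2\alpha)$ and
Theorem~\ref{th:comp}.
\end{proof}

\subsection{Two quadratics in the plane}

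The run with parameters $(\alpha,\gamma)$ on the data $(G_j/\alpha,H_j/\alpha)$
coincides with the run with parameters $(1,\alpha\gamma)$ on $(G_j,H_j)$. From now
on we therefore take $\alpha=1$ and $\gamma\in(0,2)$.

All remaining examples are smooth. We write $x=(y,z)$ or $x=(y,v,z)$, and use these
letters as subscripts for components. We always split the objectives by
\[
H_1(x):=z,\qquad H_j:=0\quad(j\ge2),\qquad G_j:=F_j-H_j .
\]
Let $\hat g=-d$ be the least-norm element in \eqref{eq:minnorm}. It is the unique
point in the convex hull of the gradients with
$\hat g^\top\nabla F_j(x)\ge\|\hat g\|^2$ for all $j$, and equality holds for every
index with positive weight. Hence, if $\nabla F_1(x)$ has positive weight and
$\hat g_z>0$, then
\begin{equation}\label{eq:index}
\nabla G_1(x)^\top d=-\|\hat g\|^2+\hat g_z>\nabla G_j(x)^\top d,\qquad\forall j\ge2,
\end{equation}
and the tested index is $1$. The splitting serves only to exclude ties. With
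$H\equiv0$, the same runs occur when ties go to the smallest index.

\begin{theorem}\label{ex:complexity}
Let $0<\nu\le\min\{1,\gamma\}$.
\begin{itemize}
\item[\bf(i)] Let $F_1=\frac\nu2z^2$ and $F_2=y^2$. If $\varepsilon<\nu^2/36$ and
$x^0=(3\sqrt\varepsilon,1)$, then $N(\varepsilon)>\nu^2/(144\varepsilon)$. Moreover,
for each fixed $x^0=(\rho,1)$ with $0<\rho<\nu/2$, we have
$\theta_k=k^{-2/(2-\nu)+o(1)}$.
\item[\bf(ii)] Let $F_1=z+\frac\nu2\|x\|^2$ and $F_2=\|x\|^2$. If
$\varepsilon\le1/64$ and $x^0=(2\sqrt\varepsilon,0)$, then
$N(\varepsilon)>1/(16\sqrt\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
In both problems, the unit step passes test $1$ because $\nu\le\gamma$.

(i) The origin minimizes both objectives, so (A1) holds. At a point with $y\ne0$ and
$z>0$, the weight of $\nabla F_1$ in $\hat g$ is $\lambda=4y^2/(4y^2+\nu^2z^2)$, and
$\hat g_z=\lambda\nu z>0$. So \eqref{eq:index} applies. Writing $\lambda_k$ for this
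weight at $x^k$, the unit step gives
\[
y_{k+1}=-(1-2\lambda_k)y_k,\qquad z_{k+1}=(1-\nu\lambda_k)z_k,\qquad
\theta_k=2(1-\lambda_k)y_k^2,
\]
and it is accepted in Step 3.2. Let $x^0=(\rho,1)$ with $0<\rho<\nu/2$, so that
$\lambda_0<1/2$. The ratio $s_k:=\lambda_k/(1-\lambda_k)=4y_k^2/(\nu z_k)^2$
satisfies
\[
s_{k+1}=s_k\Big(\frac{1-2\lambda_k}{1-\nu\lambda_k}\Big)^2,
\]
so $\lambda_k$ decreases to zero. Since $\lambda_k\le4\rho^2/\nu^2$, we have
$|y_k|\ge\rho(1-8k\rho^2/\nu^2)$. Thus $\theta_k\ge y_k^2\ge\rho^2/4$ for
$k\le\nu^2/(16\rho^2)$, and $\rho=3\sqrt\varepsilon$ gives the first claim. Next,
$s_k-s_{k+1}=(4-2\nu+o(1))s_k^2$, so Lemma~\ref{lem:seq}(ii) gives
$\lambda_k\sim1/((4-2\nu)k)$. Summing $2\log(1-2\lambda_k)$ gives the second claim.

(ii) Put $\rho:=2\sqrt\varepsilon\le1/4$, and suppose that $\|x\|=\rho$ and
$-\rho/2\le z\le0$. The gradients $a:=(0,1)+\nu x$ and $g:=2x$ satisfy
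$g^\top(g-a)=2(2-\nu)\rho^2-2z>0$ and $\|a\|>\|g\|$. Hence the weight of $a$ in
$\hat g$ lies in $(0,1/2)$, and $\hat g^\top a=\hat g^\top g=\|\hat g\|^2$. It
follows that
\[
\|x-\hat g\|^2=\rho^2,\qquad
\hat g_z=\hat g^\top(a-\nu x)=(1-\nu/2)\|\hat g\|^2\in(0,4\rho^2],\qquad
\|\hat g\|\ge|y|\ge\frac{\sqrt3}2\rho .
\]
So the tested index is $1$, and the unit step is accepted. It stays on the circle
and lowers $z$ by at most $4\rho^2$. Therefore $\theta_k\ge3\rho^2/8>\varepsilon$
for all $k\le1/(8\rho)$.
\end{proof}

The starting points above stay in a bounded set, so both orders in \eqref{eq:N} are
sharp. Part (i) also shows that the exponent $1$ in the first bound cannot be
lowered for a fixed starting point, since $\nu$ may be arbitrarily small. Part (ii)
shows that the linear convergence in Theorem~\ref{th:holder}(ii) is not uniform in
$x^0$.

\subsection{The intermediate rates}

Fix $\tau\in(\tau_1,\tau_2)$ and $\nu\in(\gamma,\gamma/\tau)$, and put
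$\kappa:=2/\tau>\nu$. Both remaining examples use
\[
F_1(x):=z+\frac\nu2\|x\|^2 .
\]
A step size $t$ passes test $1$ exactly when $\nu t\le\gamma$. Choose a compact
interval $I$, with $\tau$ in its interior, contained in
$[\tau_1,\tau_2]\cap(\tau/2,\gamma/\nu]$. When the tested index is $1$, the unit
step fails, and any $t\in I$ is an admissible reduced step that passes the test. By
\eqref{eq:dec}, such a step decreases $F_1$.

\begin{lemma}\label{lem:two}
Let $x=(y,v,z)$ and $g\in\RR^3$ vary so that, as $y\to0$ with $y\ne0$,
\[
v,\ z,\ g_v,\ g_z=o(y),\qquad g_y=\kappa y+o(y),\qquad g_z\le0 .
\]
Then, for small $|y|$, the least-norm point $\hat g$ of the segment
$[g,\nabla F_1(x)]$ is not an endpoint, and
\[
\hat g_y=\kappa y+o(y),\qquad \hat g_v=g_v+o(|v|+|g_v|),\qquad
\hat g_z=(\kappa(\kappa-\nu)+o(1))y^2 .
\]
The same holds in the plane, with the $v$-components omitted.
\end{lemma}
\begin{proof}
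Put $a:=\nabla F_1(x)=(\nu y,\nu v,1+\nu z)$. The least-norm point of the line
through $g$ and $a$ is $g+\lambda(a-g)$, where
\[
\lambda=\frac{g^\top(g-a)}{\|a-g\|^2}=(1+o(1))\big(\kappa(\kappa-\nu)y^2+|g_z|\big).
\]
Thus $\lambda>0$ and $\lambda=o(y)$, so this point is $\hat g$, and the first two
formulas follow. The third follows from $\hat g^\top(a-g)=0$, because
$a_z-g_z\to1$.
\end{proof}

\begin{theorem}\label{ex:holder}
For every $\beta\in(0,1)$, there is a problem with $n=m=2$ that satisfies (A2) and
(A3), and a run of the MPG algorithm on it, such that the multiplier at $\bar x$ is
unique and $\|x^k-\bar x\|\asymp k^{-1/(1-\beta)}$.
\end{theorem}
\begin{proof}
Let $\chi$ be a smooth function with compact support that equals $1$ near the
origin, and put
\[
F_2(x):=\frac\kappa2\|x\|^2-2\kappa z\|x\|^{1+\beta}\chi(x/\eta).
\]
The function $z\|x\|^{1+\beta}$ is positively homogeneous of degree $2+\beta$ and
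smooth away from the origin. Hence $\nabla^2F_2$ is $\beta$-H\"older continuous and
differs from $\kappa$ times the identity by ${\cal O}(\eta^\beta)$, uniformly in
$x$. Fix $\eta>0$ so small that $F_2$ is strongly convex.

On the curve $\Gamma:=\{(y,z)\mid z=|y|^{1+\beta},\ y\ne0\}$ we have, as $y\to0$,
\begin{equation}\label{eq:curve}
\nabla F_2(x)=\big((\kappa+o(1))y,\ -(\kappa+o(1))z\big).
\end{equation}
So Lemma~\ref{lem:two} applies with $g=\nabla F_2(x)$, and the tested index is $1$
by \eqref{eq:index}. Write $(y(t),z(t)):=x-t\hat g$. Since $\beta<1$, we have
$\hat g_z={\cal O}(y^2)=o(z)$. Therefore
\[
|y(t)|^{1+\beta}/z(t)\to(\kappa t-1)^{1+\beta},\qquad\text{uniformly for }t\in I .
\]
The limit is increasing in $t$ and equals $1$ at $t=\tau$. By the intermediate value
theorem, for small $|y|$ there is $t\in I$ with $x^+:=x-t\hat g\in\Gamma$, and
$t=\tau+o(1)$. We take this $t$ as the reduced step. Then
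\[
z-z^+=(2(\kappa-\nu)+o(1))\,z^{2/(1+\beta)}>0,
\]
so $|y^+|<|y|$. Near the origin, $F_2$ is even in $y$, and \eqref{eq:curve} shows
that its restriction to $\Gamma$ increases with $|y|$. Hence the step is accepted in
Step 3.2.

Starting on $\Gamma$ close to the origin, we thus obtain a run that stays on
$\Gamma$ and converges to $0$. Lemma~\ref{lem:seq}(ii) gives
$z_k\asymp k^{-(1+\beta)/(1-\beta)}$, so $\|x^k\|\asymp k^{-1/(1-\beta)}$. Finally,
$\nabla F_1(0)\ne0=\nabla F_2(0)$, so $\Lambda=\{(0,1)\}$.
\end{proof}

The last example shows that Theorem~\ref{th:32} is sharp, and that uniqueness of the
multiplier cannot be dropped from Theorem~\ref{th:holder}.

\begin{theorem}\label{ex:32}
There are three strongly convex quadratics on $\RR^3$, and a run of the MPG
algorithm on them, such that $\|x^k-\bar x\|\asymp k^{-3/2}$.
\end{theorem}
\begin{proof}
Together with $F_1$, consider the strongly convex quadratics
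\[
F_2(x):=\frac\kappa2\Big(y^2+2v^2-2vz+\frac34z^2\Big),\qquad
F_3(x):=\frac\kappa2\Big(y^2+2v^2+2vz+\frac34z^2\Big).
\]
Define $\zeta>0$ by $3(\kappa-\nu)\zeta^2=8$, and put $J:=[0.9,1.1]$. We describe
one iteration from a point with
\begin{equation}\label{eq:region}
y^2=\zeta z^{3/2},\qquad \omega:=|v|/z\in J,\qquad z>0\text{ small}.
\end{equation}
All $o(\cdot)$ terms refer to $z\to0$ and are uniform in $\omega\in J$. Changing the
sign of $v$ exchanges $F_2$ and $F_3$, so we may assume that $v>0$.

Lemma~\ref{lem:two} applies to $g:=\nabla F_2(x)=\kappa(y,\,2v-z,\,\frac34z-v)$. It
gives $\hat g_v=\kappa(2v-z)+o(z)>0$ and $\hat g_z>0$. Since
$\nabla F_3(x)-g=2\kappa(0,z,v)$, we have
$\hat g^\top\nabla F_3(x)>\hat g^\top g=\|\hat g\|^2$. Hence $\hat g$ is the
least-norm element in the convex hull of all three gradients, and the tested index
is $1$ by \eqref{eq:index}.

Write $(y(t),v(t),z(t)):=x-t\hat g$. Uniformly for $t\in I$,
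\[
y(t)^2-\zeta z(t)^{3/2}=y^2\big((\kappa t-1)^2-1+o(1)\big).
\]
The left-hand side is strictly increasing on $I$, because $y(t)\hat g_y<0$ and
$\hat g_z>0$. It therefore has a unique zero $t\in I$, which depends continuously on
$x$ and satisfies $t=\tau+o(1)$. We take this $t$ as the reduced step. The new point
satisfies $(y^+)^2=\zeta(z^+)^{3/2}$ and $v^+=-(3v-2z)+o(z)$, and
\begin{equation}\label{eq:map}
z-z^+=(2(\kappa-\nu)\zeta+o(1))\,z^{3/2},\qquad \omega^+=3\omega-2+o(1).
\end{equation}
In particular, $\omega^+\le1.3+o(1)$. For small $z$ we thus have
\[
y^2-(y^+)^2=(3(\kappa-\nu)\zeta^2+o(1))z^2>7z^2,\qquad
2(v^+)^2+2|v^+|z^+ +\frac34(z^+)^2\le7z^2 .
\]
Since $F_2(x),F_3(x)\ge\kappa y^2/2$, both $F_2$ and $F_3$ decrease, and the step is
accepted in Step 3.2.

It remains to keep $\omega_k$ in $J$. Fix a small $z_0>0$, put
$y_0:=(\zeta z_0^{3/2})^{1/2}$ and $v_0:=\omega_0z_0$, and regard the iterates as
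functions of $\omega_0\in J_0:=J$. Suppose that $J_k$ is a compact interval on which
$x^0,\ldots,x^k$ are continuous and satisfy \eqref{eq:region}, and that $\omega_k$
maps $J_k$ onto $J$. Then $x^{k+1}$ is continuous on $J_k$. By \eqref{eq:map},
$\omega_{k+1}$ takes values both below $0.9$ and above $1.1$ on $J_k$, so it maps
some compact subinterval $J_{k+1}\subset J_k$ onto $J$. Any
$\omega_0\in\bigcap_kJ_k$ gives a run that satisfies \eqref{eq:region} for all $k$.
By \eqref{eq:map} and Lemma~\ref{lem:seq}(ii), $z_k\asymp k^{-2}$, and hence
$\|x^k\|\asymp|y_k|\asymp k^{-3/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the cost of testing a single objective in the line search of the MPG
algorithm. The worst-case complexity rises from $1/\sqrt\varepsilon$ to
$1/\varepsilon$ for convex problems, and from $\log(1/\varepsilon)$ to
$1/\sqrt\varepsilon$ for strongly convex ones. Individual runs on strongly convex
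problems can converge sublinearly, at rates governed by the regularity of the
objectives and by the multipliers at the limit. Selecting the objective with the
largest multiplier removes this loss of order. Two questions remain open. We have
not determined the sharp rate when $\beta<1$ and the multiplier at $\bar x$ is not
unique. We also do not know whether the rates of Theorems~\ref{ex:holder} and
\ref{ex:32} are attained when the step size is always reduced by a fixed factor.

\begin{thebibliography}{99}\small

\bibitem{BMPS} Y. Bello-Cruz, J. G. Melo, L. F. Prudente, and R. V. G. Serra.
A proximal gradient method with an explicit line search for multiobjective
optimization. arXiv:2404.10993, 2024.

\bibitem{BN} J. Y. Bello Cruz and T. T. A. Nghia. On the convergence of the
forward--backward splitting method with linesearches. {\it Optim. Methods Softw.},
31:1209--1238, 2016.

\bibitem{BGIS} R. Burachik, L. M. Gra\~na Drummond, A. N. Iusem, and B. F. Svaiter.
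Full convergence of the steepest descent method with inexact line searches.
{\it Optimization}, 32:137--146, 1995.

\bibitem{CTY} J. Chen, L. Tang, and X. Yang. Scaled proximal gradient methods for
multiobjective optimization: improved linear convergence and Nesterov's
acceleration. arXiv:2411.07253, 2024.

\bibitem{FTY} Z. Fan, L. Tang, and X. Yang. An inexact proximal gradient method for
composite multiobjective optimization with absolute and relative stopping criteria.
arXiv:2611.22361, 2026.

\bibitem{FS} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria
optimization. {\it Math. Methods Oper. Res.}, 51:479--494, 2000.

\bibitem{FVV} J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient
descent for multiobjective optimization. {\it Optim. Methods Softw.}, 34:949--959,
2019.

\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear
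inequalities. {\it J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{Kalman} R. E. Kalman. Mathematical description of linear dynamical systems.
{\it J. SIAM Control Ser. A}, 1:152--192, 1963.

\bibitem{MFY} K. Mita, E. H. Fukuda, and N. Yamashita. Nonmonotone line searches for
unconstrained multiobjective optimization problems. {\it J. Global Optim.},
75:63--90, 2019.

\bibitem{MIY} Y. Miyazaki, M. Ito, and S. Yagishita. A proximal gradient method with
adaptive backtracking for weakly smooth multiobjective optimization.
arXiv:2608.02201, 2026.

\bibitem{OT} I. F. D. Oliveira and R. H. C. Takahashi. An incremental descent method
for multi-objective optimization. arXiv:2105.11845, 2021.

\bibitem{PG} M. E. Pinheiro and G. N. Grapiglia. Universal nonmonotone line search
method for nonconvex multiobjective optimization problems with convex constraints.
{\it Comput. Appl. Math.}, 44:56, 2025.

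\bibitem{TFY19} H. Tanabe, E. H. Fukuda, and N. Yamashita. Proximal gradient methods
for multiobjective optimization and their applications. {\it Comput. Optim. Appl.},
72:339--361, 2019.

\bibitem{TFY23} H. Tanabe, E. H. Fukuda, and N. Yamashita. Convergence rates
analysis of a multiobjective proximal gradient method. {\it Optim. Lett.},
17:333--350, 2023.

\end{thebibliography}

\end{document}
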